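\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\di}{\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The price of confidence in relative entropy for convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study high-probability density estimation in relative entropy when the true density belongs to a known convex model. The model may be infinite-dimensional, and its density ratios may be unbounded. Let $R_n$ be its minimax expected risk.
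First, we show that a single estimator has error of order at most $R_n+\log(1/\delta)\log\log(1/\delta)/n$ with probability $1-\delta$, for every $\delta\le e^{-2}$.
An estimator tuned to $\delta$ achieves $R_n+\log(e+nR_n)\log(1/\delta)/n$.
The constants are universal, and known lower bounds for discrete distributions show that neither guarantee can be improved in general.
Next, we determine the best guarantee for each convex model. Up to universal constants, it is the sum of $R_n$ and of the largest relative entropy radius of a Hellinger ball of the model with squared radius $\log(1/\delta)/n$.
Finally, we characterize, again up to constants, all tail bounds that one estimator can satisfy simultaneously at all confidence levels.
The results are information-theoretic: the estimators are not computationally efficient.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

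\subsection{Problem setting}

Let $\mu$ be a $\sigma$-finite measure on a space $\X$ with countably generated $\sigma$-field, and let $\F$ be a nonempty set of probability densities with respect to $\mu$, called the \emph{model}. We observe an i.i.d.\ sample $X_1,\dots,X_n$, with $n\ge2$, from an unknown $p\in\F$. The goal is to find a density $\wh p$, not necessarily in $\F$, for which the relative entropy
\[
\kl(p,\wh p)=\int p\log\frac{p}{\wh p}\,\di\mu
\]
is small. The best guarantees in expectation and with probability $1-\delta$ are
\begin{equation}
R_n=\inf_{\wh p}\sup_{p\in\F}\E_p\,\kl(p,\wh p),
\qquad
M_n(\delta)=\inf\Big\{r\ge 0:\ \exists\,\wh p,\ \sup_{p\in\F}\P_p\big(\kl(p,\wh p)>r\big)\le\delta\Big\}.
\end{equation}
There are general tools for bounding $R_n$, based on the chain rule and on Bayesian mixtures~\cite{YB,Cat}. Through Markov's inequality they only give $M_n(\delta)\le R_n/\delta$. The asymptotics of regular parametric models suggest instead a bound of order $R_n+\log(1/\delta)/n$.

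\paragraph{Discrete distributions.}
Mourtada~\cite{Mou} showed that this ideal bound fails for the model of all distributions on $d$ points, where $R_n\asymp d/n$ for $n\ge d$. He identified two optimal rates,
\begin{equation}\label{eq:discrete}
\frac{d+\log(1/\delta)\log\log(1/\delta)}{n}
\qquad\text{and}\qquad
\frac{d+\log(d)\log(1/\delta)}{n}.
\end{equation}
The first is for estimators that do not depend on $\delta$, and the second for those that may. The extra logarithms come from the missing mass. With probability $\delta$, the sample avoids a set of mass about $\log(1/\delta)/n$, and the estimator must spread its mass over all the places where this set could be.

\paragraph{Main questions.}
In a general model, there may be infinitely many such places, and the density ratios on them may be arbitrarily large. One might therefore expect the price of confidence to be much higher than in~\eqref{eq:discrete}. We consider \emph{convex} models. They include the simplex, mixtures over any dominated dictionary, and many classes defined by smoothness, monotonicity or moment constraints.
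\begin{enumerate}
\item Can the price of confidence be bounded for all convex models, with no reference to an alphabet size, a dimension or a density ratio?
\item For a given convex model, what is $M_n(\delta)$, and which tail bounds can one estimator satisfy at all confidence levels at once?
\end{enumerate}
We answer both up to universal constants. In particular, both bounds in~\eqref{eq:discrete} hold for every convex model, with $d$ replaced by $e+nR_n$.

\subsection{Existing guarantees}

For discrete distributions, the rates~\eqref{eq:discrete} are attained by add-constant smoothing~\cite{Mou}. A lower bound of order $\log(d)\log(1/\delta)/n$ and a nearly matching upper bound were obtained concurrently in~\cite{HOE}.

The closest result to ours is due to Compton, Lugosi, Mourtada, Qian and Zhivotovskiy~\cite[Theorem~6]{CLMQZ}. For mixtures of $m$ arbitrary known densities, with $n\ge m\ge2$, they prove
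\begin{equation}\label{eq:mixtures}
M_n(\delta)\lesssim\frac{m+\log(m)\log(1/\delta)}{n}.
\end{equation}
This is optimal for the worst dictionary of size $m$. The proof uses covering theorems for convex sets in dimension $m$, and the fact that every mixture is at most $m$ times the average of the dictionary. The bound does not extend to infinite dictionaries, and it does not give the rate for a particular dictionary.

For general classes, the online-to-batch method of van der Hoeven, Zhivotovskiy and Cesa-Bianchi~\cite{HZC} gives a deviation term $B\log(1/\delta)/n$, where $B$ bounds the logarithms of the density ratios. No such bound need exist in our setting.

\subsection{Paper outline}

Section~\ref{sec:universal} states the two guarantees that hold for all convex models (Theorems~\ref{thm:indep} and~\ref{thm:dep}). Section~\ref{sec:exact} gives the optimal guarantee for each convex model, first at one confidence level (Theorem~\ref{thm:quantile}) and then at all levels simultaneously (Theorem~\ref{thm:tails}). It ends with the example of monotone densities.

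Section~\ref{sec:geometry} shows how a bound on the expected risk constrains the geometry of a convex model. The upper bounds are proved in Section~\ref{sec:upper}, the lower bounds in Section~\ref{sec:lower}, and the example in Section~\ref{sec:monotone}. Section~\ref{sec:technical} contains elementary inequalities and three classical facts used in the proofs.

\subsection{Related work}

\paragraph{Entropy methods.}
Estimation in Hellinger distance with exponential tails goes back to Le Cam and Birg\'e~\cite{LeCam,Bir06}. Yang and Barron~\cite{YB} bound $R_n$ by covering numbers in relative entropy. For convex classes of bounded densities, local entropy determines the minimax rate in $L^2$~\cite{SN}. Zhang~\cite{Zha} obtains bounds in R\'enyi-type divergences from prior mass conditions. These divergences do not control the relative entropy when density ratios are unbounded.

\paragraph{Minimax quantiles.}
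Ma, Verchand and Samworth~\cite{MVS} study minimax quantiles for losses derived from a metric. In many of their examples, the quantile is the sum of the minimax risk and of a two-point bound, in the spirit of the modulus of continuity of Donoho and Liu~\cite{DL}. For the relative entropy two points do not suffice, and our modulus involves a whole ball. The separation between confidence-dependent and confidence-independent estimators also arises in mean estimation~\cite{DLLO}.

\paragraph{Techniques.}
From~\cite{CLMQZ} we take the plan of localizing in Hellinger distance, covering in relative entropy, and aggregating. Our aggregation rule is the Soft-Bayes update of~\cite{OLL}, which is closely related to the shifted losses of~\cite{HZC}. The lower bound extends the argument of~\cite[Lemma~1]{Mou}. The main additional ingredients are in Section~\ref{sec:geometry}. There, the local covers and the bound on the price of confidence are deduced from $R_n$ alone, and a smoothing step replaces the bound on density ratios.

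\subsection{Notation}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unnumbered constants $c,C>0$ are universal and may change from line to line. Integrals are with respect to $\mu$, capital letters $P,Q,\dots$ denote the measures with densities $p,q,\dots$, and $\log_+=\max(\log,0)$. We set
\[
H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad
B(q,\eta)=\{p\in\F:H^2(p,q)\le\eta\},\qquad
\Delta=\sup_{p,q\in\F}H^2(p,q).
\]
For $\lambda\in(0,1/2]$ and $K\ge1$, the \emph{power divergence} and the \emph{underestimation term} are
\[
D_\lambda(p,q)=\frac1\lambda\Big(1-\int p^{1-\lambda}q^\lambda\Big),
\qquad
U_K(p,q)=\int p\log_+\frac{p}{Kq}.
\]
One has $H^2=D_{1/2}\le D_\lambda\le\kl$, and all three are jointly convex. The divergence $D_\lambda$ behaves like the relative entropy with the logarithm capped at $1/\lambda$ (Lemma~\ref{lem:basic}).

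The \emph{radius} of a set $G$ of densities is $\rad(G)=\inf_s\sup_{p\in G}\kl(p,s)$, where $s$ ranges over all densities. When finite, the infimum is attained (Fact~\ref{fact:capacity}), and we call a minimizer a \emph{center} of $G$. Estimators are jointly measurable functions of the sample and of $x\in\X$.

\section{Guarantees for every convex model}\label{sec:universal}

\subsection{Upper bound for a confidence-independent estimator}

\begin{theorem}\label{thm:indep}
There is a universal constant $C$ with the following property. For every convex model $\F$ and every $n\ge2$, there is an estimator $\wh p$ such that, for all $p\in\F$ and all $\delta\in(0,e^{-2}]$,
\[
\P_p\bigg(\kl(p,\wh p)>C\Big\{R_n+\frac{\log(1/\delta)\log\log(1/\delta)}{n}\Big\}\bigg)\le\delta.
\]
\end{theorem}

The deviation term does not involve the model. Thus every bound in expectation over a convex model also holds, up to a constant and for a suitable estimator, with probability $1-\delta$, as long as $\log(1/\delta)\log\log(1/\delta)$ is at most $n$ times that bound.

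For instance, mixtures of $m$ known densities satisfy $R_n\lesssim m/n$~\cite[Section~6.1]{CLMQZ}. Theorem~\ref{thm:indep} then extends the first rate in~\eqref{eq:discrete} to every finite dictionary.

\subsection{Upper bound for a confidence-dependent estimator}

\begin{theorem}\label{thm:dep}
There is a universal constant $C$ with the following property. For every convex model $\F$, every $n\ge2$ and every $\delta\in(0,e^{-2}]$, there is an estimator $\wh p_\delta$ such that, for all $p\in\F$,
\[
\P_p\bigg(\kl(p,\wh p_\delta)>C\Big\{R_n+\frac{\log(e+nR_n)\log(1/\delta)}{n}\Big\}\bigg)\le\delta.
\]
\end{theorem}

Given the corresponding bounds in expectation, this recovers~\eqref{eq:mixtures} and the second rate in~\eqref{eq:discrete}. The factors $\log m$ and $\log d$ are replaced by the logarithm of the effective dimension $nR_n$, which can be much smaller. For example, if an infinite mixture model has $R_n\le(\log n)^a/n$ for some constant $a$, the factor is at most of order $\log\log n$.

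\subsection{Optimality and the role of convexity}

Neither theorem can be improved for the class of all convex models. Consider the simplex on $d$ points, with $n\ge d\ge5000$. For $\delta\in(e^{-n},e^{-2})$, the lower bound~\cite[Theorem~4]{Mou} matches Theorem~\ref{thm:dep}. For estimators with error of order $d/n$ at constant confidence, \cite[Theorem~2]{Mou} matches Theorem~\ref{thm:indep} when $\delta>e^{-n}$ is below a small constant. In this sense, the simplex is the worst convex model with a given expected risk.

Both theorems fail without convexity. For $n\ge d\ge2$ and $\delta\in(e^{-n},e^{-1})$, \cite[Lemma~1]{Mou} gives a set of $d$ distributions on which every estimator has, in the worst case, error at least $\log(d)\log(1/\delta)/(14n)$ with probability $\delta$. Yet this set has $R_n\le\log(d)/n$. In a non-convex model, the price of confidence can therefore multiply the risk.

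\section{Minimax-optimal guarantees for a given model}\label{sec:exact}

\subsection{A single confidence level}

\begin{definition}
The \emph{local radius} of $\F$ at scale $\eta>0$ is
\[
\omega(\eta)=\sup_{q\in\F}\rad\big(B(q,\eta)\big)
=\sup_{q\in\F}\ \inf_s\ \sup_{p\in\F:\,H^2(p,q)\le\eta}\kl(p,s).
\]
\end{definition}

This quantity involves neither a sample nor an estimator. It is the cost of converting a Hellinger approximation of $p$ into an approximation in relative entropy.

\begin{theorem}\label{thm:quantile}
For every convex model $\F$, every $n\ge2$ and every $\delta\in(0,e^{-2}]$,
\[
M_n(\delta)\asymp R_n+\omega\Big(\frac{\log(1/\delta)}{n}\Big).
\]
\end{theorem}

The scale at which $\omega$ is evaluated matters. Estimating $p$ in Hellinger distance and returning the center of a confidence ball would give $\omega(R_n+\log(1/\delta)/n)$. On the simplex, this already loses a factor $\log d$ at constant confidence.

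Theorem~\ref{thm:dep} follows from Theorem~\ref{thm:quantile} and the next result. It says that a convex model with a large local radius must also have a large expected risk.

\begin{proposition}\label{prop:omega}
For every convex model $\F$, every $n\ge2$ and every $\eta>0$,
\[
\omega(\eta)\lesssim R_n+\frac1n+\eta\log\big(e+n\min\{\eta,R_n\}\big).
\]
\end{proposition}

\subsection{All confidence levels at once}

In general, no estimator attains $M_n(\delta)$ for every $\delta$. We now describe all the possible trade-offs.

\begin{definition}
Let $\varphi:[2,\infty)\to[0,\infty]$ be nondecreasing.
\begin{itemize}
\item $\varphi$ is \emph{attainable} if some estimator satisfies $\P_p(\kl(p,\wh p)>\varphi(t))\le e^{-t}$ for all $p\in\F$ and all $t\ge2$.
\item $\varphi$ is a \emph{smoothing profile} if for every $q\in\F$ there is a density $s^q$ such that
\begin{equation}\label{eq:profile}
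\kl(p,s^q)\le\varphi(t)\qquad\text{for all }t\ge2\text{ and all }p\in B(q,t/n).
\end{equation}
\end{itemize}
\end{definition}

The density $s^q$ plays the role of an add-constant rule. On the simplex, the choice $s^q_j=(nq_j+a)/(n+ad)$ with $0<a\le n/d$ gives a profile of order $\{ad+t\log(e+t/a)\}/n$. Taking $a=1$ or $a=\max\{1,\log(1/\delta)/d\}$ leads to the two rates in~\eqref{eq:discrete}.

\begin{theorem}\label{thm:tails}
There is a universal constant $C$ such that, for every convex model $\F$, every $n\ge2$ and every nondecreasing $\varphi$:
\begin{enumerate}
\item[(i)] if $\varphi$ is a smoothing profile and $\varphi(2)\ge R_n$, then $C\varphi$ is attainable;
\item[(ii)] if $\varphi$ is attainable, then $C\varphi$ is a smoothing profile and $C\varphi(2)\ge R_n$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:quantile} is the special case where $\varphi$ equals $r$ on $[2,\log(1/\delta)]$ and $+\infty$ afterwards. Indeed, this function is a smoothing profile exactly when $\omega(\log(1/\delta)/n)\le r$.

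The cost of not knowing $\delta$ can also be bounded in general.

\begin{corollary}\label{cor:adapt}
For every convex model $\F$ and every $n\ge2$, there is an estimator such that, for all $p\in\F$ and $\delta\in(0,e^{-2}]$, with probability at least $1-\delta$,
\[
\kl(p,\wh p)\lesssim M_n(\delta)+\frac{\log(1/\delta)}{n}\log\Big(e+\frac{\log(1/\delta)}{1+nR_n}\Big).
\]
\end{corollary}

In particular, one estimator is minimax up to a constant for all $\delta$ with $e^{-nR_n}\le\delta\le e^{-2}$.

\subsection{Example: monotone densities}

For a particular model, the factor in front of $\log(1/\delta)/n$ may be unbounded and yet much smaller than $\log(e+nR_n)$.

\begin{proposition}\label{prop:monotone}
Let $\F$ be the set of nonincreasing densities on $[0,1]$ bounded by $4$. For $e^{-n}\le\delta\le e^{-2}$,
\[
M_n(\delta)\asymp n^{-2/3}+\frac{\log(1/\delta)}{n}\,\log\log\Big(\frac{16n}{\log(1/\delta)}\Big).
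\]
\end{proposition}

\section{Geometry of convex models and proof of Proposition~\ref{prop:omega}}\label{sec:geometry}

In this section and the next, $\F$ is convex, $n\ge2$, and
\[
N=2n,\qquad \eps=R_{N}+\frac1n,\qquad d_*=n\eps\ge1.
\]
We assume $\eps<\infty$, since otherwise $R_n=\infty$ and the upper bounds are trivial. We fix an estimator $\wh p^{\,*}$, based on $N$ observations, whose expected risk is at most $\eps$ on $\F$. Note that $\eps\le R_n+1/n$. We use $R_{2n}$ rather than $R_n$ in order to obtain inequality~\eqref{eq:doubling-n}, which is needed for the lower bounds.

\subsection{Dilution}

In a convex model, an unknown density can be diluted among $k-1$ independent copies of itself. An estimator of their average must then predict each copy, although it sees only about $N/k$ observations from it.

\begin{lemma}\label{lem:dilution}
Let $q\in\F$, let $\pi$ be a finitely supported prior on $B(q,\eta)$, and let $p_1,\dots,p_k$ be i.i.d.\ from $\pi$. Given these, let $Y$ be a sample of size $N$ from $\ol p_k=\frac1k\sum_ip_i$. Then
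\[
\E\,\kl\big(p_1,\wh p^{\,*}(Y)\big)\le\eps+36\,\eta\log(ek).
\]
\end{lemma}

\begin{proof}
For every density $f$,
\[
\frac1k\sum_i\kl(p_i,f)=\kl(\ol p_k,f)+\frac1k\sum_i\kl(p_i,\ol p_k).
\]
Take $f=\wh p^{\,*}(Y)$. By symmetry, the left side has the expectation in the statement. The first term on the right has expectation at most $\eps$, because $\ol p_k\in\F$. Finally, $p_i\le k\ol p_k$ and $H^2(p_i,\ol p_k)\le4\eta$, so~\eqref{eq:kl-U} gives $\kl(p_i,\ol p_k)\le4\eta(9+4\log k)$.
\end{proof}

The first consequence is one half of Proposition~\ref{prop:omega}. It shows in particular that $\omega$ is finite.

\begin{lemma}\label{lem:omega1}
For every $\eta>0$, one has $\omega(\eta)\lesssim\eps+\eta\log(e+n\eta)$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:capacity}, it suffices to bound the radius of a finite set $G\subset B(q,\eta)$. Let $k=\lceil16N\eta\rceil$ and $r=4\{\eps+36\eta\log(ek)\}$. For any prior $\pi$ on $G$, Lemma~\ref{lem:dilution} shows that $\kl(p_1,\wh p^{\,*}(Y))\le r$ with probability at least $3/4$.

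Now draw $Y'$ from $(q+p_2+\dots+p_k)/k$ instead. This density is at squared Hellinger distance at most $\eta/k$ from $\ol p_k$. Given $p_1,\dots,p_k$, the laws of $Y$ and $Y'$ are therefore within total variation distance $\sqrt{N\eta/k}\le1/4$. Hence $\kl(p_1,\wh p^{\,*}(Y'))\le r$ with probability at least $1/2$. Since $Y'$ is independent of $p_1$, there is a density $f$ such that the set $G_f=\{p\in G:\kl(p,f)\le r\}$ has $\pi(G_f)\ge1/2$.

There are finitely many nonempty sets of the form $G_f$. By von Neumann's minimax theorem, there is a random density $f$ with finitely many values, each having $G_f\ne\varnothing$, such that $\P(p\in G_f)\ge1/2$ for every $p\in G$. Let $s=\E f$, and for $p\in G$ let $s_p=\E[f\mid p\in G_f]$. By convexity, $\kl(p,s_p)\le r$ and $H^2(p,s)\lesssim r+\eta\lesssim r$. As $s\ge s_p/2$, inequality~\eqref{eq:mix1} gives $\kl(p,s)\lesssim r$.
\end{proof}

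The second consequence is that Hellinger balls have small covers in relative entropy, in the sense of prior mass.

\begin{lemma}\label{lem:prior}
There is a universal constant $C_1$ such that, for every $q\in\F$, some probability measure $\Pi_q$ on densities satisfies
\begin{equation}\label{eq:prior}
\Pi_q\{f:\kl(p,f)\le2\eps\}\ge\exp\big(-C_1n\{\eps+H^2(p,q)\}\big)\qquad\text{for all }p\in\F.
\end{equation}
Moreover, $H^2(f,q)\le4\eps+2\Delta$ for $\Pi_q$-almost every $f$.
\end{lemma}

\begin{proof}
Let $\pi$ be a finitely supported prior on $B(q,\eta)$. Draw $p\sim\pi$, and then $X_1,X_2,\dots$ i.i.d.\ from $p$. The Bayes risk with $j$ observations is
\[
a_j=\E\,\kl\big(p,\E[p\mid X_1,\dots,X_j]\big),
\]
and it is nonincreasing in $j$.

In Lemma~\ref{lem:dilution}, generate each coordinate of $Y$ by drawing a uniform label $i\in\{1,\dots,k\}$ and then a point from $p_i$. Let $N_1$ be the number of labels equal to $1$. Condition on the labels, on $p_2,\dots,p_k$, and on the points whose label is not $1$. Then $p_1$ still has law $\pi$, and $\wh p^{\,*}(Y)$ is an estimator based on $N_1$ observations from $p_1$. Thus $\E\,a_{N_1}\le\eps+36\eta\log(ek)$.

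For $0\le j<N$, take $k=\lceil2N/(j+1)\rceil$. Markov's inequality gives $\P(N_1\le j)\ge1/2$, so
\[
a_j\lesssim\eps+\eta\log\frac{eN}{j+1}.
\]
By the chain rule, and since $\sum_{j<N}\log(N/(j+1))\le N$,
\[
\E\,\kl\big(p^{\otimes N},\E\,p^{\otimes N}\big)=\sum_{j<N}a_j\lesssim n(\eps+\eta).
\]
By Fact~\ref{fact:capacity}, there is a distribution $S_\eta$ on $\X^N$ with $\kl(P^{\otimes N},S_\eta)\lesssim n(\eps+\eta)$ for all $p\in B(q,\eta)$.

For such a $p$, the event $E_p=\{\kl(p,\wh p^{\,*})\le2\eps\}$ has probability at least $1/2$ under $P^{\otimes N}$. The data processing inequality gives
\[
\tfrac12\log\frac1{S_\eta(E_p)}-\log2\le\kl(P^{\otimes N},S_\eta).
\]
As $n\eps\ge1$, it follows that $S_\eta(E_p)\ge e^{-Cn(\eps+\eta)}$.

Draw $Z$ from $\sum_{j\ge0}2^{-j-1}S_{2^j\eps}$. Using the smallest $j$ with $2^j\eps\ge H^2(p,q)$, we see that the law of $\wh p^{\,*}(Z)$ satisfies~\eqref{eq:prior}. Let $\Pi_q$ be this law conditioned on $H^2(\wh p^{\,*}(Z),q)\le4\eps+2\Delta$. The conditioning event contains every $E_p$, so~\eqref{eq:prior} is preserved.
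\end{proof}

\subsection{Radius of a ball in power divergence}

If $D_\lambda(p,g)\le r$, then $g$ underestimates $p$ by a factor larger than $e^{1/\lambda}$ only on a set of mass $O(\lambda r)$. The next lemma shows that correcting $g$ on this unknown set costs no more than the local radius at that scale. The proof averages random densities, as in Maurey's empirical method, in order to cancel all the other fluctuations.

\begin{lemma}\label{lem:ball}
Let $g$ be any density, $\lambda\in(0,1/2]$ and $r>0$. Then
\[
\rad\{p\in\F:D_\lambda(p,g)\le r\}\lesssim r+\omega(\lambda r).
\]
\end{lemma}

\begin{proof}
Let $p$ be drawn from a finitely supported prior on this set, and let $\ol p=\E p\in\F$. By Fact~\ref{fact:capacity}, it suffices to find a density $f$ with $\E\,\kl(p,f)\lesssim r+\omega(\lambda r)$. Set
\[
\eta=\lambda r,\qquad K=e^{1/\lambda}>4,\qquad k=\lceil16K/\lambda\rceil.
\]
Let $\ol p_k$ be the average of $k$ independent copies $p_1,\dots,p_k$ of $p$, and let $V=H^2(\ol p_k,\ol p)$. Since $H^2(p,g)\le r$, we always have $V\le4r$.

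\paragraph{The average is close to its mean.}
Let $p^\flat=\min(p,Kg)$ and $b=\E p^\flat$. By~\eqref{eq:capped}, $\int(p-p^\flat)\le P(p>Kg)\le10\eta$. We claim that, wherever $b>0$,
\begin{equation}\label{eq:variance}
\mathrm{Var}(p^\flat)/b\le16K\,\E\big(\sqrt{p^\flat}-\sqrt g\big)^2.
\end{equation}
Where $b\ge g/4$, this follows from $\mathrm{Var}(p^\flat)\le\E(p^\flat-g)^2\le4Kg\,\E(\sqrt{p^\flat}-\sqrt g)^2$. Where $b<g/4$, it follows from $\mathrm{Var}(p^\flat)\le Kgb$ and $\E(\sqrt{p^\flat}-\sqrt g)^2\ge(\sqrt b-\sqrt g)^2\ge g/4$.

The right side of~\eqref{eq:variance} has integral at most $16Kr$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$, we obtain $\E H^2(\frac1k\sum_ip_i^\flat,b)\le16Kr/k\le\eta$. Combining this with
\[
\big(\sqrt{a+a'}-\sqrt{b+b'}\big)^2\le(\sqrt a-\sqrt b)^2+a'+b'
\]
gives $\E V\le21\eta$.

\paragraph{Using the local radius.}
Let $s$ be a center of $B(\ol p,\eta)$, and let $u=\min(1,\eta/V)\ge\lambda/4$. By convexity, the density $(1-u)\ol p+u\ol p_k$ belongs to $B(\ol p,\eta)$. It is at least $u\ol p_k$, and hence at least $\lambda p_i/(4k)$ for each $i$. With $K'=4ek/\lambda$, the inequality $U_e\le\kl$ gives
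\[
\omega(\eta)\ge U_e\big((1-u)\ol p+u\ol p_k,\,s\big)\ge\frac uk\sum_iU_{K'}(p_i,s).
\]
Dividing by $u$ and using $1/u\le1+V/\eta$, we get $\E\,U_{K'}(p,s)\le22\,\omega(\eta)$.

Take $f=(g+s)/2$. Since $H^2(\ol p,s)\le\omega(\eta)$, we have $H^2(p,f)\lesssim r+\omega(\eta)$. Since $\lambda\log(2K')\lesssim1$, inequality~\eqref{eq:mix2} gives $\E\,\kl(p,f)\lesssim r+\omega(\eta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:omega}}

In view of Lemma~\ref{lem:omega1}, it remains to prove that
\begin{equation}\label{eq:omega2}
\omega(\eta)\lesssim\eps+\eta\log(e+d_*).
\end{equation}
Let $k$ be the smallest even integer such that $k\ge200d_*$ and $(k/2)\log2>201C_1d_*$. Then $\log k\lesssim\log(e+d_*)$. If $n\eta\le(2^{20}k^6)^2$, Lemma~\ref{lem:omega1} already gives~\eqref{eq:omega2}.

Assume the contrary, and let $J$ be the largest integer with $2^{16}k^616^J\le n\eta$. Then $J\ge1$ and $2^J\ge(n\eta)^{1/8}$. Fix $q\in\F$.

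\begin{lemma}\label{lem:greedy}
For each $1\le j\le J$, there is $s_j\in B(q,\eta)$ such that
\[
P\big(p>128k^34^js_j\big)\le2^{-j}\eta\qquad\text{for all }p\in B(q,\eta).
\]
\end{lemma}

\begin{proof}
Let $\gamma=2^{-j}\eta$ and $L=128k^24^j$. For as long as possible, choose $p_1,p_2,\ldots\in B(q,\eta)$ such that
\[
P_i(A_i)>\gamma,\qquad\text{where }A_i=\{p_i>L(q+p_1+\dots+p_{i-1})\}.
\]
If fewer than $k$ densities can be chosen, let $s_j$ be the average of $q$ and of the chosen densities. It has the required property. Suppose now that $p_1,\dots,p_k$ have been chosen. We show that their mixtures contradict Lemma~\ref{lem:prior}.

\paragraph{Many independent directions.}
For $p\in B(q,\eta)$ and any set $A$, we have $|\sqrt{P(A)}-\sqrt{Q(A)}|\le\sqrt\eta$. As $Q(A_i)\le P_i(A_i)/4$, this gives $Q(A_i)\le\eta$, and then $P_l(A_i)\le4\eta$ for all $i,l$. The $k\times k$ matrix $W_{il}=P_l(A_i)-Q(A_i)$ therefore satisfies
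\[
|W_{il}|\le4\eta,\qquad W_{ii}\ge\gamma/2,\qquad |W_{il}|\le4\eta/L\ \text{ for }l<i.
\]
Its upper triangular part $W'$ has determinant at least $(\gamma/2)^k$ and operator norm at most $4k\eta$. So at least $k/2$ singular values of $W'$ are at least $\gamma^2/(16k\eta)=2\sigma$, where $\sigma=\eta/(32k4^j)$. Also $\|W-W'\|_{\mathrm{op}}\le4k\eta/L=\sigma$. Hence $\|W\theta\|_2\ge\sigma\|\theta\|_2$ for all $\theta$ in a subspace $E\subset\mathbb R^k$ of dimension $k/2$.

\paragraph{A Euclidean ball inside the model.}
Define
\[
p_0=\frac q2+\frac1{2k}\sum_{l=1}^kp_l,\qquad v_\theta=\sum_{l=1}^k\theta_l(p_l-q),\qquad|\theta|^2=\int\frac{v_\theta^2}{p_0}.
\]
By the Cauchy--Schwarz inequality, $(W\theta)_i^2\le P_0(A_i)|\theta|^2\le4\eta|\theta|^2$. Thus $\sigma^2\|\theta\|_2^2\le4k\eta|\theta|^2$ on $E$, and $|\cdot|$ is a norm on $E$. If $\theta\in E$ and $|\theta|^2\le200\eps\le k/n$, then
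\[
\|\theta\|_2^2\le\frac{2^{12}k^416^j}{n\eta}\le\frac1{16k^2}.
\]
For such $\theta$, we have $p_0+v_\theta\in\F$ and $|v_\theta|\le p_0/2$. For two such vectors,
\[
H^2(p_0+v_\theta,p_0)\le|\theta|^2,\qquad H^2(p_0+v_\theta,p_0+v_{\theta'})\ge|\theta-\theta'|^2/6.
\]

By comparing volumes, the ball $\{\theta\in E:|\theta|^2\le200\eps\}$ contains $2^{k/2}$ points whose mutual distances are at least half its radius. The corresponding densities are at squared Hellinger distance at least $200\eps/24>8\eps$ from each other. So the sets $\{f:\kl(p_0+v_\theta,f)\le2\eps\}$ are disjoint. By~\eqref{eq:prior}, each has $\Pi_{p_0}$-mass at least $e^{-201C_1d_*}$. This contradicts the choice of $k$.
\end{proof}

Let $g=\sum_{j=1}^J2^{-j}s_j+2^{-J}q\in B(q,\eta)$ and $\lambda=2^{-J}$. For $p\in B(q,\eta)$, we have
\[
P(p>4g)\le4H^2(p,g)\le16\eta,\qquad P\big(p>128k^38^jg\big)\le2^{-j}\eta\quad(1\le j\le J).
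\]
Integrating these tail bounds gives
\[
\int_{p>4g}p\min\Big\{\log\frac pg,\frac1\lambda\Big\}
\le16\eta\log(1024k^3)+\sum_{j=1}^{J-1}2^{-j}\eta\log8+\frac{2^{-J}\eta}{\lambda}\lesssim\eta\log k.
\]
By~\eqref{eq:capped}, every $p\in B(q,\eta)$ satisfies $D_\lambda(p,g)\le r$, where $r=C\eta\log k$. Lemmas~\ref{lem:ball} and~\ref{lem:omega1} then yield
\[
\rad\big(B(q,\eta)\big)\lesssim r+\omega(\lambda r)\lesssim r+\eps+\lambda r\log(e+nr).
\]
Since $\lambda\le(n\eta)^{-1/8}$ and $k\le n\eta$, we have $\lambda\log(e+nr)\lesssim1$. This proves~\eqref{eq:omega2} and Proposition~\ref{prop:omega}.

\section{Proof of high-probability upper bounds}\label{sec:upper}

The estimator is built in three steps. The first half of the sample locates $p$ in Hellinger distance. The second half gives an estimate that is accurate in every power divergence. The last step smooths this estimate and uses no further data.

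\subsection{Upper bound in Hellinger distance}

\begin{lemma}\label{lem:hellinger}
There is an estimator $\wh q$, based on $\lfloor n/2\rfloor$ observations and with values in a finite subset of $\F$, such that for all $p\in\F$ and $t\ge2$,
\[
\P_p\big(H^2(p,\wh q)>C(\eps+t/n)\big)\le e^{-t}.
\]
\end{lemma}

\begin{proof}
We first bound the local entropy. Let $q\in\F$, $\rho\ge2^{12}\eps$ and $u=64\sqrt{\eps/\rho}\le1$. For $p\in B(q,4\rho)$, put $p_u=(1-u)q+up\in B(q,4u\rho)$.

Take $p,p'\in B(q,4\rho)$ with $H^2(p,p')>\rho$. On the set $\{q>64\max(p,p')\}$, we have $(\sqrt p-\sqrt{p'})^2\le(\sqrt q-\sqrt p)^2/49$, so this set contributes at most $\rho/2$ to $H^2(p,p')$. On its complement,
\[
\big(\sqrt{p_u}-\sqrt{p_u'}\big)^2=\frac{u^2(p-p')^2}{(\sqrt{p_u}+\sqrt{p_u'})^2}\ge\frac{u^2}{256}\big(\sqrt p-\sqrt{p'}\big)^2.
\]
Hence $H^2(p_u,p_u')>u^2\rho/512=8\eps$. The sets $\{f:\kl(p_u,f)\le2\eps\}$ and $\{f:\kl(p_u',f)\le2\eps\}$ are thus disjoint, and each has $\Pi_q$-mass at least $\exp(-Cn\sqrt{\rho\eps})$. Taking a maximal separated set, we cover $B(q,4\rho)$ by at most $\exp(Cn\sqrt{\rho\eps})$ balls $B(p,\rho)$ with $p\in\F$.

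The rest is the classical construction from tests~\cite{LeCam,Bir06}. Let $\rho_0=A\eps$ for a large constant $A\ge2^{14}$. Let $\mathcal N$ be a maximal subset of $\F$ whose mutual squared Hellinger distances exceed $\rho_0$. A ball of squared radius $\rho_0/4$ contains at most one point of $\mathcal N$. Iterating the covering bound therefore gives
\begin{equation}\label{eq:net}
\log|\mathcal N\cap B(q,4^i\rho_0)|\le Cn2^i\rho_0/\sqrt A\qquad(q\in\F,\ i\ge0).
\end{equation}
In particular, $\mathcal N$ is finite.

Run the test of Fact~\ref{fact:tests} on every pair of points of $\mathcal N$. For $v\in\mathcal N$, let $\ell(v)$ be the largest distance $H(v,v')$ to a point $v'$ that is preferred to $v$, or $0$ if there is none. Let $\wh q$ minimize $\ell$.

Choose $v\in\mathcal N$ with $H^2(p,v)\le\rho_0$. Then $H(v,\wh q)\le\max\{\ell(v),\ell(\wh q)\}=\ell(v)$. For $j\ge2$ and $A$ large enough, \eqref{eq:net} and $n\rho_0\ge A$ give
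\[
\P_p\big(\ell(v)^2>4^j\rho_0\big)\le\sum_{i\ge j}|\mathcal N\cap B(v,4^{i+1}\rho_0)|\,e^{-cn4^i\rho_0}\le2e^{-cn4^j\rho_0/2}.
\]
It remains to take the smallest $j\ge2$ for which the right side is at most $e^{-t}$.
\end{proof}

\subsection{Upper bound in power divergence}

Let $\Pi_0=\Pi$ be a prior on a jointly measurable family of densities. Given observations $X_1,\dots,X_m$, define
\begin{equation}\label{eq:softbayes}
g_i=\int f\,\Pi_{i-1}(\di f),\qquad
\Pi_i(\di f)=\frac{f(X_i)+g_i(X_i)}{2g_i(X_i)}\,\Pi_{i-1}(\di f),\qquad
\ol g=\frac1m\sum_{i=1}^mg_i.
\end{equation}
If $g_i(X_i)\in\{0,\infty\}$, we leave the prior unchanged. Each $\Pi_i$ is a probability measure. An observation can reduce a weight by a factor of at most $2$, and for this reason no bound on density ratios is needed.

\begin{lemma}\label{lem:aggregation}
Let $X_1,\dots,X_m$ be i.i.d.\ from any density $p$. Let $\lambda\in(0,1/2]$ and $r,t>0$, and suppose that $G=\{f:\kl(p,f)\le r\}$ has $\Pi(G)>0$. With probability at least $1-e^{-t}$,
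\[
D_\lambda(p,\ol g)\lesssim r+\frac1m\log\frac1{\Pi(G)}+\frac t{\lambda m}.
\]
\end{lemma}

\begin{proof}
We first show that, if $\kl(p,f)<\infty$ and $g>0$ holds $P$-almost surely, then
\begin{equation}\label{eq:onestep}
\int p\Big(\frac{2g}{f+g}\Big)^\lambda\le1-\frac\lambda{40}D_\lambda(p,g)+C\lambda\,\kl(p,f).
\end{equation}
Let $\psi(x)=\{1-(2/(1+x))^\lambda\}/\lambda$. The left side of~\eqref{eq:onestep} equals $1-\lambda\int p\,\psi(f/g)$.

\paragraph{The case $f=p$.}
Let $F(x)=x\psi(x)-(x-1)/2$, so that $\int p\,\psi(p/g)=\int gF(p/g)$. Since $\psi(x)\ge(x-1)/(x+1)$,
\[
F(x)\ge\frac{(x-1)^2}{2(x+1)}\ge\frac{(\sqrt x-1)^2}2.
\]
For $x>4$, we also have $\psi(x)\ge\frac14\min\{\log x,1/\lambda\}$ and $x\le4(\sqrt x-1)^2$. Therefore
\[
x\min\{\log x,1/\lambda\}\le4F(x)+2x\le20F(x).
\]
The pointwise bounds~\eqref{eq:pointwise} now give $\int p\,\psi(p/g)\ge D_\lambda(p,g)/20$.

\paragraph{Replacing $p$ by $f$.}
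Let $\Psi(y)=\psi(e^y)$. Then $\Psi'(y)=2^\lambda e^y(1+e^y)^{-1-\lambda}$ lies in $[0,1]$, equals $1/2$ at $y=0$, and satisfies $|\Psi''|\le\Psi'$. Thus $|\Psi'(y)-1/2|\le\min(|y|,1)$. Put $y=\log(p/g)$ and $z=\log(p/f)$. For $\theta\in(0,1]$,
\[
\Psi(y)-\Psi(y-z)\le\frac z2+|z|\min(|y|+|z|,1)
\le\frac z2+\theta\min(y^2,1)+\frac2\theta\min(z^2,|z|).
\]
By~\eqref{eq:logmoments}, $\int p\min(y^2,1)\le16D_\lambda(p,g)$ and $\int p\min(z^2,|z|)\le16\,\kl(p,f)$. With $\theta=1/640$, we obtain
\[
\int p\,\psi(p/g)-\int p\,\psi(f/g)\le\frac1{40}D_\lambda(p,g)+C\,\kl(p,f).
\]
This proves~\eqref{eq:onestep}.

\paragraph{Conclusion.}
Since $\Pi_i\ge2^{-i}\Pi$ and $\Pi(G)>0$, each $g_i$ is positive $P$-almost surely. Let
\[
Z(f)=\prod_{i=1}^m\frac{f(X_i)+g_i(X_i)}{2g_i(X_i)},\qquad\Sigma=\sum_{i=1}^mD_\lambda(p,g_i).
\]
For each $f\in G$, applying~\eqref{eq:onestep} conditionally at each step gives $\E[Z(f)^{-\lambda}e^{\lambda\Sigma/40}]\le e^{C\lambda mr}$. Almost surely $\int Z\,\di\Pi=1$, so Jensen's inequality gives $\int Z^{-\lambda}\,\di\Pi(\cdot\mid G)\ge\Pi(G)^\lambda$. Hence
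\[
\E\,e^{\lambda\Sigma/40}\le\Pi(G)^{-\lambda}e^{C\lambda mr}.
\]
The lemma follows from Markov's inequality and $D_\lambda(p,\ol g)\le\Sigma/m$.
\end{proof}

Combining the two steps gives the following preliminary estimators.

\begin{lemma}\label{lem:pilot}
Let $\Lambda\subset(0,1/2]$ be a finite set containing $1/2$. There are estimators $\wh q\in\F$ and $\wh g$, based on $n$ observations and taking countably many values, with the following properties. For all $p\in\F$, $t\ge2$ and $\lambda\in\Lambda$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:pilot}
H^2(p,\wh q)+H^2(p,\wh g)\le C_2\Big(\eps+\min\Big\{\frac tn,\Delta\Big\}\Big),
\qquad
D_\lambda(p,\wh g)\le C_2\Big(\eps+\frac t{\lambda n}\Big).
\end{equation}
The constant $C_2$ is universal.
\end{lemma}

\begin{proof}
Take $\wh q$ from Lemma~\ref{lem:hellinger}, and run~\eqref{eq:softbayes} on the remaining observations with $\Pi=\Pi_{\wh q}$. Conditionally on $\wh q$, apply Lemma~\ref{lem:aggregation} with $r=2\eps$ and the bound~\eqref{eq:prior}, once for $\lambda$ and once for $1/2$. A union bound over three events, each at level $t+2$, gives~\eqref{eq:pilot} for $\ol g$, with $t/n$ in place of the minimum. By the last claim of Lemma~\ref{lem:prior} and convexity, we always have $H^2(p,\wh q)+H^2(p,\ol g)\lesssim\eps+\Delta$. This gives the minimum.

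By H\"older's inequality, $|D_\lambda(p,g)-D_\lambda(p,g')|\le\|g-g'\|_1^\lambda/\lambda$. The set of densities is separable in $L^1(\mu)$, so we may fix a dense sequence in it. Let $\wh g$ be the first element of this sequence with $\|\wh g-\ol g\|_1^\lambda/\lambda\le\eps$ for all $\lambda\in\Lambda$.
\end{proof}

\subsection{Smoothing and proof of Theorem~\ref{thm:tails}(i)}

We begin with a dichotomy. If $\varphi$ is a smoothing profile, $q\in\F$ and $t\ge2$, then
\begin{equation}\label{eq:dichotomy}
t/n\le4\varphi(t),\qquad\text{or else}\qquad B(q,t/n)=\F\ \text{ and }\ \Delta\le4\varphi(t).
\end{equation}
Indeed, by~\eqref{eq:profile}, any two elements of $B(q,t/n)$ are at squared Hellinger distance at most $4\varphi(t)$. If this ball is not all of $\F$, then by convexity it contains some $p$ with $H^2(p,q)=t/n$.

\begin{proposition}\label{prop:upper}
If $\varphi$ is a smoothing profile and $\varphi(2)\ge\eps$, then $C\varphi$ is attainable.
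\end{proposition}

\begin{proof}
Let $T$ be the set of powers of two in $[2,2d_*]$, so that $\sum_{\tau\in T}\tau\le4d_*$. For $\tau\in T$, put
\[
r_\tau=\eps+\omega(\tau/n),\qquad\lambda_\tau=\frac\tau{4nr_\tau}.
\]
Then $\lambda_\tau\le1/2$, $\sum_\tau\lambda_\tau\le1$ and $\sum_\tau\lambda_\tau r_\tau\le\eps$. Take $\wh q$ and $\wh g$ from Lemma~\ref{lem:pilot}, with $\Lambda=\{\lambda_\tau:\tau\in T\}\cup\{1/2\}$.

\paragraph{The estimator.}
Consider the confidence sets
\[
G_\tau=\{p\in\F:D_{\lambda_\tau}(p,\wh g)\le5C_2r_\tau\}.
\]
By Lemma~\ref{lem:ball} and the doubling property of $\omega$ (Lemma~\ref{lem:doubling}),
\[
\rad(G_\tau)\lesssim r_\tau+\omega\Big(\frac{5C_2\tau}{4n}\Big)\lesssim r_\tau.
\]
Let $s_\tau$ be a center of $G_\tau$, or $s_\tau=\wh g$ if $G_\tau$ is empty. In both cases $H^2(s_\tau,\wh g)\lesssim r_\tau$. With $s^{\wh q}$ as in~\eqref{eq:profile}, define
\[
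h=\sum_{\tau\in T}\lambda_\tau s_\tau+\Big(1-\sum_{\tau\in T}\lambda_\tau\Big)\wh g,
\qquad
\wh p=\frac{\wh g+h+s^{\wh q}}3.
\]
This estimator is measurable, because $(\wh q,\wh g)$ takes countably many values.

By convexity, $H^2(h,\wh g)\lesssim\sum_\tau\lambda_\tau r_\tau\le\eps$. Also $H^2(s^{\wh q},\wh q)\le\varphi(2)$. Therefore
\begin{equation}\label{eq:final-H}
H^2(p,\wh p)\lesssim H^2(p,\wh q)+H^2(p,\wh g)+\varphi(2).
\end{equation}
Now fix $p\in\F$ and $t\ge2$.

\paragraph{Moderate confidence: $t\le d_*$.}
Choose $\tau\in T$ with $t\le\tau<2t$. By doubling, $r_\tau\lesssim\eps+\omega(t/n)\le2\varphi(t)$. With probability at least $1-e^{-t}$, the bounds~\eqref{eq:pilot} hold for the pair $(\tau,\lambda_\tau)$. On this event, $p\in G_\tau$, so $\kl(p,s_\tau)\lesssim r_\tau$. Moreover $H^2(p,\wh p)\lesssim\varphi(2)$ by~\eqref{eq:final-H}. Since $\wh p\ge\wh g/3$ and $\wh p\ge\lambda_\tau s_\tau/3$, inequality~\eqref{eq:mix2} with $K=e$ gives
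\[
\kl(p,\wh p)\lesssim\varphi(2)+\Big(1+\lambda_\tau\log\frac{3e}{\lambda_\tau}\Big)r_\tau\lesssim\varphi(t).
\]

\paragraph{High confidence: $t>d_*$.}
Now $\eps<t/n$. With probability at least $1-e^{-t}$, the bounds~\eqref{eq:pilot} hold for the pair $(t,1/2)$. On this event, $p\in B(\wh q,2C_2t/n)$, so~\eqref{eq:profile} and Lemma~\ref{lem:doubling} give $\kl(p,s^{\wh q})\lesssim\varphi(t)$. By~\eqref{eq:final-H} and~\eqref{eq:dichotomy}, $H^2(p,\wh p)\lesssim\varphi(t)$. Since $\wh p\ge s^{\wh q}/3$, inequality~\eqref{eq:mix1} gives $\kl(p,\wh p)\lesssim\varphi(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}(i)]
If $\varphi(2)\ge1/(2n)$, then $3\varphi(2)\ge R_n+1/n\ge\eps$, and Proposition~\ref{prop:upper} applies to $3\varphi$. Otherwise, \eqref{eq:dichotomy} shows that $B(q,2/n)=\F$ for any $q\in\F$. The constant estimator $s^q$ then has error at most $\varphi(2)$.
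\end{proof}

\subsection{Proof of Theorems~\ref{thm:indep} and~\ref{thm:dep}}

Theorem~\ref{thm:tails}(i) gives the upper bound of Theorem~\ref{thm:quantile}. Together with Proposition~\ref{prop:omega}, it proves Theorem~\ref{thm:dep}. For Theorem~\ref{thm:indep}, we construct a suitable profile.

\begin{lemma}\label{lem:profile}
For a universal constant $C\ge1$, the following function is a smoothing profile:
\[
\varphi_*(t)=C\Big\{\eps+\omega\Big(\frac tn\Big)+\frac tn\log\Big(e+\frac t{d_*}\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Fix $q\in\F$. For $j\ge1$, let $\eta_j=2^j/n$, let $s_j$ be a center of $B(q,\eta_j)$, and put
\[
r_j=\eps+\eta_j+\omega(\eta_j),\qquad
w_j=\frac{\eps}{8r_j}\min\Big\{\frac{\eta_j}\eps,\frac\eps{\eta_j}\Big\}.
\]
Then $\sum_jw_j\le1/2$ and $\sum_jw_jr_j\le\eps/2$. So the density $s^q=\sum_jw_js_j+(1-\sum_jw_j)q$ satisfies $s^q\ge q/2$ and $H^2(s^q,q)\le\eps$.

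Let $p\in B(q,\eta_j)$. Inequality~\eqref{eq:mix2}, with $g=q$, $\lambda=1/2$ and $K=e$, gives $\kl(p,s^q)\lesssim r_j+\eta_j\log(1/w_j)$. Finally,
\[
\eta_j\log\frac1{w_j}=\eta_j\log\frac{8r_j}{\eta_j}+2\eta_j\log_+\frac{\eta_j}\eps\lesssim r_j+\eta_j\log_+\frac{\eta_j}\eps.
\]
For a given $t\ge2$, take $j$ with $t\le2^j<2t$ and use the doubling property of $\omega$.
\end{proof}

By Proposition~\ref{prop:upper}, a constant multiple of $\varphi_*$ is attainable. By Lemma~\ref{lem:omega1}, for $t\ge2$,
\[
\varphi_*(t)\lesssim\eps+\frac{t\log t}n\lesssim R_{2n}+\frac{t\log t}n.
\]
Since $R_{2n}\le R_n$, this proves Theorem~\ref{thm:indep}.

Integrating the same tail bound shows that $R_n\lesssim\eps$. Thus there is a universal constant $C_3$ such that every convex model satisfies
\begin{equation}\label{eq:doubling-n}
R_n+\frac1n\le C_3\Big(R_{2n}+\frac1{2n}\Big)\qquad\text{for all }n\ge2.
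\end{equation}

\section{Proofs of lower bounds}\label{sec:lower}

We now prove Theorem~\ref{thm:tails}(ii). Let $\F$ be convex, and let $\wh p$ attain $\varphi$. We may assume that $\varphi(2)<\infty$.

\subsection{An attainable function gives a smoothing profile}

Fix $q\in\F$. The event $E_0=\{\kl(q,\wh p)\le\varphi(2)\}$ has $\P_q(E_0)\ge1-e^{-2}$. Define
\[
s^q=\E_q[\wh p\mid E_0].
\]
By convexity, $\kl(q,s^q)\le\varphi(2)$.

Let $t\ge2$ and $p\in B(q,t/(2n))$, and put $p'=(p+q)/2\in\F$. Then
\[
\int\frac{q^2}{p'}-1=\int\frac{(p-q)^2}{2(p+q)}\le H^2(p,q)\le\frac t{2n}.
\]
Let $E_1=\{\kl(p',\wh p)\le\varphi(t)\}$. By the Cauchy--Schwarz inequality,
\[
\P_q(E_1^c)\le\Big(1+\frac t{2n}\Big)^{n/2}\P_{p'}(E_1^c)^{1/2}\le e^{-t/4}\le e^{-1/2}.
\]
Hence $\P_q(E_0\cap E_1)\ge1-e^{-2}-e^{-1/2}\ge1/4$.

The density $s'=\E_q[\wh p\mid E_0\cap E_1]$ therefore satisfies $s^q\ge s'/4$. By convexity, $\kl(p',s')\le\varphi(t)$ and $\kl(q,s')\le\varphi(2)$. Inequality~\eqref{eq:midpoint} gives $\kl(p,s')+H^2(p,q)\lesssim\varphi(t)$, and so $H^2(p,s^q)\lesssim\varphi(t)$. By~\eqref{eq:mix1}, $\kl(p,s^q)\lesssim\varphi(t)$.

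Lemma~\ref{lem:doubling} extends this bound to $p\in B(q,t/n)$. Thus $C_4\varphi$ is a smoothing profile, for a universal constant $C_4$.

\subsection{From constant probability to expectation}

It remains to show that $R_n\lesssim\varphi(2)$. If $C_4\varphi(2)<1/(2n)$, then~\eqref{eq:dichotomy} gives $B(q,2/n)=\F$, and $R_n\le\rad(\F)\le C_4\varphi(2)$. We may therefore assume that $1/n\lesssim\varphi(2)$.

Since $\F=B(q,2)$, repeated use of Lemma~\ref{lem:doubling} shows that $\rad(\F)<\infty$. So $a(m)=R_m+1/m$ is finite for every $m$.

Let $b\ge2$ be an integer, and split a sample of size $2^bn$ into $2^b$ blocks of size $n$. Apply $\wh p$ to each of the first $2^b-2$ blocks. Apply an estimator with risk at most $a(n)$ to the next block. By independence, the smallest error among these $2^b-1$ densities has expectation at most $\varphi(2)+e^{-2(2^b-2)}a(n)$. Aggregating them on the last block with Fact~\ref{fact:mixture} gives
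\[
a(2^bn)\le\varphi(2)+e^{-2(2^b-2)}a(n)+\frac{b+1}n.
\]
On the other hand, \eqref{eq:doubling-n} gives $a(n)\le C_3^b\,a(2^bn)$. Choose a universal $b$ such that $C_3^be^{-2(2^b-2)}\le1/2$. Then $a(n)\lesssim\varphi(2)+1/n\lesssim\varphi(2)$. This completes the proofs of Theorems~\ref{thm:tails} and~\ref{thm:quantile}.

\subsection{Proof of Corollary~\ref{cor:adapt}}

If $R_n=\infty$, then $M_n(\delta)=\infty$ by Theorem~\ref{thm:quantile}, and there is nothing to prove. Otherwise, take the estimator that attains a constant multiple of $\varphi_*$. By~\eqref{eq:doubling-n}, $d_*\asymp1+nR_n$. By Theorem~\ref{thm:quantile}, $\eps+\omega(t/n)\lesssim M_n(e^{-t})+1/n$. Substituting both into $\varphi_*$ gives the claim.

\section{Proof of Proposition~\ref{prop:monotone}}\label{sec:monotone}

By Theorem~\ref{thm:quantile}, it suffices to show that $R_n\asymp n^{-2/3}$ and that $\omega(\eta)\asymp\eta\log\log(16/\eta)$ for $\eta\le1$.

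\paragraph{Expected risk.}
This part is classical. The minimax risk in $L^1$ is at least of order $n^{-1/3}$~\cite{Bir87}, so Pinsker's inequality gives $R_n\gtrsim n^{-2/3}$. For $a\le1$, the bounded monotone functions $\sqrt p$ are covered by $e^{C/a}$ brackets of size $a$ in $L^2$~\cite[Theorem~2.7.5]{VW}. If $u$ is the upper end of a bracket containing $\sqrt p$, then $f=u^2/\int u^2$ satisfies $p\le4f$ and $H(p,f)\le2a$. Hence $\kl(p,f)\lesssim a^2$ by~\eqref{eq:kl-U}. Fact~\ref{fact:mixture} with $a=n^{-1/3}$ gives $R_n\lesssim n^{-2/3}$.

\paragraph{Upper bound on $\omega$.}
Fix $q\in\F$. Split $[0,1]$ into $O(\log(e/\eta))$ intervals, on each of which $q$ either varies by a factor of at most $2$ or is at most $\eta$. Let $x_-$ denote the left endpoint of the interval containing $x$. For $p\in B(q,\eta)$ and $y\in(x_-,x)$,
\[
p(x)\le p(y)\le4q(x)+2\eta+2\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2.
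\]
Averaging over $y$ gives $p\le4q+v$, where $v(x)=2\eta+\min\{4,2\eta/(x-x_-)\}$. One has $\int v\lesssim\eta\log^2(e/\eta)$. The density $s=(1-\eta/2)q+(\eta/2)v/\int v$ satisfies $H^2(p,s)\le4\eta$ and $p\le C\log^2(e/\eta)\,s$. By~\eqref{eq:kl-U}, $\kl(p,s)\lesssim\eta\log\log(16/\eta)$.

\paragraph{Lower bound on $\omega$.}
Let $q$ be uniform on $[0,1/2]$. For $1\le j\le J=\lfloor\log_2(2/\eta)\rfloor$, let $u_j$ be uniform on $(1/2,1/2+2^{-j}]$. Then $p_j=(1-\eta/2)q+(\eta/2)u_j$ belongs to $B(q,\eta)$.

Let $s$ be any density, and put $a=S((1/2,1])$. Then $\kl(q,s)\ge a$, which is enough if $a\ge\eta\sqrt J/16$. Otherwise, one of the $J$ disjoint intervals $I_j=(1/2+2^{-j-1},1/2+2^{-j}]$ has $S(I_j)\le\eta/(16\sqrt J)$. Since $P_j(I_j)=\eta/4$, data processing gives $\kl(p_j,s)\ge(\eta/4)\log(4\sqrt J/e)$. In both cases, the error is at least of order $\eta\log(eJ)\asymp\eta\log\log(16/\eta)$.

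\section{Technical lemmata}\label{sec:technical}

\begin{lemma}\label{lem:basic}
For all densities $p,g$, all $\lambda\in(0,1/2]$ and all $K\ge1$, one has $H^2\le D_\lambda\le\kl$ and $U_e\le\kl$. Moreover,
\begin{gather}
D_\lambda(p,g)-9H^2(p,g)\le\int_{p>4g}p\min\Big\{\log\frac pg,\frac1\lambda\Big\}\le10D_\lambda(p,g),\label{eq:capped}\\
\kl(p,g)\le(9+4\log K)H^2(p,g)+U_K(p,g).\label{eq:kl-U}
\end{gather}
Finally, with $y=\log(p/g)$,
\begin{equation}\label{eq:logmoments}
\int p\min(y^2,1)\le16H^2(p,g),\qquad\int p\min(y^2,|y|)\le16\,\kl(p,g).
\end{equation}
\end{lemma}

\begin{proof}
Write $D_\lambda(p,g)=\int\kappa_\lambda(p,g)$ and $\kl(p,g)=\int\kappa_0(p,g)$, where
\[
\kappa_\lambda(a,b)=\frac{a-a^{1-\lambda}b^\lambda}\lambda-a+b,\qquad\kappa_0(a,b)=a\log\frac ab-a+b.
\]
The function $\kappa_\lambda$ is nonincreasing in $\lambda\in[0,1/2]$, and $\kappa_{1/2}(a,b)=(\sqrt a-\sqrt b)^2$. Also $\kappa_0(a,b)\ge a\log_+(a/(eb))$. This gives the first claims.

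Using $\kappa_0(a,b)\le(a-b)^2/b$ and $1-e^{-x}\le\min(x,1)$, we get, for $\lambda\in[0,1/2]$,
\begin{equation}\label{eq:pointwise}
\kappa_\lambda(a,b)\le
\begin{cases}
9(\sqrt a-\sqrt b)^2&\text{if }a\le4b,\\
a\min\{\log(a/b),1/\lambda\}&\text{if }a>4b.
\end{cases}
\end{equation}
If $a>4b$, then $a\le4(\sqrt a-\sqrt b)^2$. Since $1-e^{-x}\ge\min(x,1)/2$ for $x\ge0$, we then have
\[
a\min\{\log(a/b),1/\lambda\}\le2\kappa_\lambda(a,b)+2a\le10\kappa_\lambda(a,b).
\]
This and~\eqref{eq:pointwise} prove~\eqref{eq:capped}. For~\eqref{eq:kl-U}, use~\eqref{eq:pointwise} with $\lambda=0$, together with $\log(a/b)\le\log K+\log_+(a/(Kb))$.

For~\eqref{eq:logmoments}, note that if $0<a\le4b$, then
\[
a\log^2(a/b)\le\frac{4a(\sqrt a-\sqrt b)^2}{\min(a,b)}\le16(\sqrt a-\sqrt b)^2.
\]
If $a>4b$, use $a\le4(\sqrt a-\sqrt b)^2$ and $a\log(a/b)\le\kappa_0(a,b)+a\le5\kappa_0(a,b)$.
\end{proof}

\begin{lemma}\label{lem:mix}
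Let $p,f,s$ be densities with $f\ge ws$ for some $w\in(0,1]$. Then
\begin{equation}\label{eq:mix1}
\kl(p,f)\lesssim\log(e/w)\,H^2(p,f)+\kl(p,s).
\end{equation}
If in addition $f\ge g/4$ for a density $g$, then for all $\lambda\in(0,1/2]$ and $K\ge1$,
\begin{equation}\label{eq:mix2}
\kl(p,f)\lesssim H^2(p,f)+\big(1+\lambda\log(K/w)\big)D_\lambda(p,g)+U_K(p,s).
\end{equation}
\end{lemma}

\begin{proof}
The first bound is~\eqref{eq:kl-U} with $K=e/w$, since $U_{e/w}(p,f)\le U_e(p,s)\le\kl(p,s)$.

For the second, \eqref{eq:kl-U} reduces the problem to bounding $U_{16}(p,f)$. Its integrand vanishes on $\{p\le4g\}$. On $\{4g<p\le e^{1/\lambda}g\}$ it is at most $p\log(p/g)$, which contributes at most $10D_\lambda(p,g)$ by~\eqref{eq:capped}. On $\{p>e^{1/\lambda}g\}$ it is at most $p\log(K/w)+p\log_+(p/(Ks))$. This last set has $P$-mass at most $10\lambda D_\lambda(p,g)$, again by~\eqref{eq:capped}.
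\end{proof}

\begin{lemma}\label{lem:doubling}
For all densities $p,q,s$,
\begin{equation}\label{eq:midpoint}
\kl(p,s)+H^2(p,q)\lesssim\kl\Big(\frac{p+q}2,s\Big)+\kl(q,s).
\end{equation}
Consequently, if $\F$ is convex and $q\in\F$, then for every density $s$ and every $\eta>0$,
\[
\sup_{p\in B(q,2\eta)}\kl(p,s)\lesssim\sup_{p\in B(q,\eta)}\kl(p,s),\qquad\text{and hence}\qquad\omega(2\eta)\lesssim\omega(\eta).
\]
\end{lemma}

\begin{proof}
Let $p'=(p+q)/2$. Since $(\sqrt{p'}+\sqrt q)^2\le3(\sqrt p+\sqrt q)^2$, we have $H^2(p,q)\le12H^2(p',q)$. By the triangle inequality, both $H^2(p,q)$ and $H^2(p,s)$ are therefore at most a constant times the right side of~\eqref{eq:midpoint}. As $p\le2p'$, we also have $U_{2e}(p,s)\le2U_e(p',s)\le2\,\kl(p',s)$. Now~\eqref{eq:kl-U} gives~\eqref{eq:midpoint}. The second claim follows because $p\in B(q,2\eta)$ implies $p'\in B(q,\eta)$.
\end{proof}

We end with the three classical results used above.

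\begin{fact}[Kemperman~\cite{Kem}; see also {\cite[Chapter~5]{PW}}]\label{fact:capacity}
For any nonempty set $G$ of densities,
\[
\rad(G)=\sup_\pi\,\E_{p\sim\pi}\kl(p,\E_\pi p)=\sup_\pi\,\inf_f\,\E_{p\sim\pi}\kl(p,f),
\]
where $\pi$ ranges over the finitely supported priors on $G$. If this value is finite, then $G$ has a center.
\end{fact}

\begin{fact}[Le Cam and Birg\'e~\cite{LeCam,Bir06}; see also {\cite[Chapter~32]{PW}}]\label{fact:tests}
There is a universal constant $c>0$ with the following property. For any two distinct densities $v,v'$ and any $m\ge1$, there is a test between them based on $m$ observations such that, whenever the true density is within Hellinger distance $H(v,v')/4$ of one of them, the test prefers the other with probability at most $\exp(-cmH^2(v,v'))$.
\end{fact}

\begin{fact}[Progressive mixture rule~\cite{Yang,Cat}]\label{fact:mixture}
For any densities $f_1,\dots,f_k$, there is an estimator $\wh f$ based on $n$ observations such that, for every density $p$,
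\[
\E_p\,\kl(p,\wh f)\le\min_{1\le j\le k}\kl(p,f_j)+\frac{\log k}{n+1}.
\]
\end{fact}

\end{document}
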